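\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vva}{\mathbf{a}}
\newcommand{\vvb}{\mathbf{b}}
\newcommand{\vvc}{\mathbf{c}}
\newcommand{\vvs}{\mathbf{s}}
\newcommand{\vvu}{\mathbf{u}}
\newcommand{\vvv}{\mathbf{v}}
\newcommand{\vvy}{\mathbf{y}}
\newcommand{\vvphi}{\boldsymbol{\phi}}
\newcommand{\ccE}{\mathcal{E}}
\newcommand{\ccU}{\mathcal{U}}

\begin{document}

\title{Convergence of LCA Flows with Discontinuous or Gated Thresholds\\
after Boundedly Many Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that flows of the Locally Competitive Algorithm (LCA) converge
exponentially to a single point for a class of piecewise affine thresholding
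functions that may be discontinuous. The class contains the soft thresholds of
(C)LASSO and the hard threshold of $\ell_0$ regularization. Nothing is assumed
about uniqueness, restricted isometry or strict complementarity. Moreover, the
number of threshold crossings over all time is bounded in terms of the number $N$
of nodes and the number of pieces of the threshold alone. For continuous
thresholds, this bound and the convergence of the output persist when an
adversary controls the nodes that are below threshold. The bound must grow at
least exponentially with $N$. The main tool is a finiteness principle for
arbitrary switching among quadratic gradient systems, which takes the place of
LaSalle's invariance principle.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Sparse coding represents a signal by a few columns of a dictionary, most often
through the LASSO problem~\cite{Tibshirani}. The locally competitive algorithm
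(LCA) of Rozell et al.~\cite{Rozell} attacks such problems with a network of
leaky integrators whose outputs pass through a thresholding function. Soft
thresholding targets LASSO, its one-sided form targets the non-negative problem
CLASSO, and hard thresholding targets $\ell_0$ regularization. The result of the
computation is a set of active nodes together with their values. A convergence
theory should therefore say that both settle.

Balavoine, Romberg and Rozell~\cite{Bal12,Bal13} studied continuous thresholds.
Tang~\cite{Tang} identified gaps in their convergence arguments. He proved that
the output of every flow approaches the set of (C)LASSO solutions, and that the
flow converges if this set is a point. He left the non-unique case open.
Convergence to a point in that case follows from work of Abbas, Attouch and
Svaiter~\cite{AAS} on the convex system $\vvv\in\partial\varphi(\vva)$,
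$\dot\vva+\dot\vvv+\vvv+\nabla\psi(\vva)=0$, which is LCA with
$\vvu=\vva+\vvv$. The nonconvex convergence theorem for that system
in~\cite{BC} requires a smooth $\varphi$. Exponential convergence is known under
restricted isometry conditions for LCA and its firing-rate
relatives~\cite{Bal12,Centorrino}, and for symmetric cellular
networks~\cite{FortiTesi}. None of these results covers hard thresholding.

Less is known about the active set. Theorem~2 of~\cite{Bal12} shows that it
eventually stops changing if no component of the limit lies on the threshold. It
gives no bound on the number of changes. For general Lipschitz piecewise affine
systems, the number of switches on a bounded time interval is finite, uniformly
over suitably bounded families of systems~\cite{CPS,Shen}. On an unbounded
interval it can be infinite; see~\cite{SHP} for a study of long-time switching.
Two recent preprints~\cite{NO1,NO2} address non-oscillation of the trajectories
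of analytic and definable gradient fields.

In this paper, the convergence theorems of~\cite{Tang} are strengthened in three
ways.
\begin{enumerate}
\item The threshold may be discontinuous and the objective nonconvex. In
particular, hard thresholding LCA has a flow from every initial state, and each
of its flows converges exponentially to a point.
\item The number of switches on $[0,\infty)$ has a bound that is independent of
the dictionary, the signal, the threshold level and the initial state. After the
last switch the output is a constant plus at most $N$ decaying exponentials.
\item For continuous thresholds, inactive nodes need not obey any equation. The
same bound holds and the output converges. For (C)LASSO its limit is optimal
unless some node is held inactive forever against a persistent drive.
\end{enumerate}
In the first setting the energy is discontinuous. In the third the curves are not
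trajectories of a vector field, and they are not described by finitely many
parameters. Both are handled by one principle: switching among finitely many
quadratic gradient ascents can occur only boundedly often, whatever rule decides
it, provided that no switch lowers the potential in use.

Section~\ref{sec:background} states this principle.
Section~\ref{sec:lasso-lca} defines the flows, and
Section~\ref{sec:convergence} gives the convergence results and a lower bound.
Section~\ref{sec:conclusion} discusses the hypotheses and what remains open. The
proofs are in the appendices.

\section{Background}\label{sec:background}

This section collects the general facts used later. Theorem~\ref{thm:principle}
is new, and the rest is standard. Euclidean norms are written $|\cdot|$.

\subsection{Dynamical Systems}

A \emph{real exponential polynomial of order at most $d$} is a solution of a
homogeneous linear differential equation of order $d$ with constant coefficients
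and real characteristic roots. By Rolle's theorem it vanishes identically or has
fewer than $d$ real zeros.

Call a function $y$ \emph{rising} if
$y(t_2)-y(t_1)\ge-\int_{t_1}^{t_2}h$ for all $t_1<t_2$, with some locally
integrable $h\ge0$. Equivalently, $y$ is the sum of a locally absolutely
continuous function and a nondecreasing one. It is then differentiable almost
everywhere, and $y(t_2)-y(t_1)\ge\int_{t_1}^{t_2}\dot y$. The property survives
adding a locally Lipschitz function, multiplying by a positive one, applying a
nondecreasing one, and passing to $-y(-t)$.

\begin{mydef}\label{def:ascent}
For $p=1,\dots,m$ and $x\in\reals^n$ let
\[
f_p(t,x)=\tfrac12x^TA_px+h_p(t)^Tx+e_p(t),
\]
where $A_p$ is symmetric, and $e_p$ and the entries of $h_p$ are real exponential
polynomials of order at most $d$.
\begin{enumerate}
\item A \emph{solution of mode $p$} is a solution of $\dot Y=\nabla_xf_p(t,Y)$.
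\item A locally Lipschitz curve $X$ on an interval is a \emph{switched ascent} if
there are a measurable index $p(t)$ and a rising function $H$ such that
\[
\dot X(t)=\nabla_xf_{p(t)}(t,X(t)),\qquad H(t)=f_{p(t)}(t,X(t))
\qquad\text{a.e.}
\]
\item An interior time is a \emph{breakpoint} if it has no neighborhood on which
$X$ is a solution of a single mode.
\end{enumerate}
\end{mydef}

\begin{mythm}\label{thm:principle}
The number of breakpoints of a switched ascent is finite and has an upper bound
that depends only on $n$, $m$ and $d$.
\end{mythm}

The curve and its time interval may be unbounded, and the $A_p$ may be
indefinite. The proof is in Appendix~\ref{appen:principle}.

\subsection{Convex Optimization}

Let $\psi$ be smooth and convex, and let $\varphi$ be a closed proper convex
function of one variable. A point $\vva$ minimizes
$\psi(\vva)+\sum_i\varphi(a_i)$ if and only if
\begin{equation}\label{eqn:KKT}
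-\partial\psi(\vva)/\partial a_i\in\partial\varphi(a_i)
\quad\text{for every } i.\tag{KKT}
\end{equation}

\section{LASSO and LCA}\label{sec:lasso-lca}

Let $\Phi=[\vvphi_1,\dots,\vvphi_N]$ have columns of unit norm, let $\vvs$ be a
signal, and let $\lambda>0$. LASSO minimizes
\[
E(\vva)=\tfrac12|\vvs-\Phi\vva|^2+\lambda\|\vva\|_1
\]
over $\reals^N$, and CLASSO minimizes it over $\vva\ge0$. The $\ell_0$ objective
is $E_0(\vva)=\frac12|\vvs-\Phi\vva|^2+\frac12\lambda^2\|\vva\|_0$. Consider the
network
\begin{equation}\label{eqn:net}
\dot\vvu=\vvb-\vvu+W\vva,\qquad a_i=T(u_i),\qquad W=W^T .
\end{equation}
LCA is the case $W=I-\Phi^T\Phi$, $\vvb=\Phi^T\vvs$. With $x^+=\max(x,0)$, the
thresholds for CLASSO, LASSO and $E_0$ are, respectively,
\[
T_\lambda(x)=(x-\lambda)^+,\qquad
T_{\pm\lambda}(x)=T_\lambda(x)-T_\lambda(-x),\qquad
T_{\rm hard}(x)=x\,\mathbf 1_{\{|x|>\lambda\}} .
\]

\begin{mydef}\label{def:flows}
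\leavevmode
\begin{enumerate}
\item An \emph{activation with $k$ pieces} is a nondecreasing function $T$ with a
partition of $\reals$ into $k$ intervals on each of which $T$ is affine. The
pieces on which $T$ is constant, including one-point pieces, are called
\emph{flat} and are required to be closed. Jumps are allowed.
\item A \emph{flow} is a locally Lipschitz $\vvu$ that satisfies \eqref{eqn:net}
almost everywhere.
\item If $T$ is continuous, a \emph{gated flow} is a locally Lipschitz $\vvu$
such that, for each $i$, the $i$-th equation of \eqref{eqn:net} holds at almost
every time when $u_i$ is not in a flat piece.
\item A \emph{switch} is an interior time that has no neighborhood on which every
$u_i$ stays in one piece.
\end{enumerate}
\end{mydef}

The three thresholds above are activations with at most three pieces. Every
continuous nondecreasing piecewise affine function is an activation too, for
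example the elastic net, firm and SCAD thresholds. In a gated flow for (C)LASSO
only the active nodes are constrained. The others may be subject to refractory
periods, delays, disturbances or an adversary who chooses when to release them.

For continuous $T$ there is exactly one flow from each initial state. For
$T_{\rm hard}$ the right side of \eqref{eqn:net} is discontinuous, and existence
needs an argument. It is given in Appendix~\ref{appen:existence}.

\begin{mythm}\label{thm:existence}
LCA with $T_{\rm hard}$ has a flow on $[0,\infty)$ from every initial state.
\end{mythm}

\section{Convergence of LCA Flows}\label{sec:convergence}

To apply Theorem~\ref{thm:principle}, each flat piece is collapsed to a point and
the other pieces are rescaled. The results of this section are proved in
Appendix~\ref{appen:convergence}.

\begin{mydef}\label{def:XH}
Let $T'$ be the almost everywhere derivative of $T$, and put
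$\chi(x)=\int_0^x\sqrt{T'}$ and $\Theta(x)=\int_0^xT$. Define
\[
X_i=\chi(u_i),\qquad
H=\tfrac12\vva^TW\vva+(\vvb-\vvu)^T\vva+\sum_i\Theta(u_i).
\]
\end{mydef}

For LCA, $\frac12|\vvs|^2-H$ equals $E(\vva)$ under soft thresholding and
$E_0(\vva)$ under hard thresholding. In the next two statements $W$ is any
symmetric $N\times N$ matrix and $T$ is any activation with $k$ pieces. The
entries of $\vvb$ may be real exponential polynomials of order at most $d$. A
constant input has $d=1$.

\begin{mylemma}\label{lemma:ascent}
Along every flow and every gated flow, $X$ is a switched ascent in $\reals^N$
with $k^N$ modes and with coefficients of order at most $Nd+1$.
\end{mylemma}

\begin{mythm}\label{thm:switches}
There is a number $S(N,k,d)$ such that every flow and every gated flow of
\eqref{eqn:net}, on any time interval, has at most $S(N,k,d)$ switches.
\end{mythm}

The next theorem describes what happens after the last switch. For (C)LASSO, call
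a gated flow \emph{fair} if there is no node $i$ such that $a_i(t)=0$ for all
large $t$ while
\[
\liminf_{t\to\infty}\bigl|T\bigl(\vvphi_i^T(\vvs-\Phi\vva(t))\bigr)\bigr|>0 .
\]

\begin{mythm}\label{thm:convergence}
Consider LCA with any dictionary, any constant signal, and an activation with $k$
pieces such that $|T(x)|\le|x|$. Let $\vvu$ be a flow or a gated flow on
$[0,\infty)$.
\begin{enumerate}
\item After at most $S(N,k,1)$ switches,
\[
\vva(t)=\vva^*+\sum_{j=1}^{r}\vvc_je^{-\kappa_jt},\qquad
0\le r\le N,\quad\kappa_j>0 .
\]
For $T_\lambda$, $T_{\pm\lambda}$ and $T_{\rm hard}$ the $\kappa_j$ are
eigenvalues of the Gram matrix of the finally active columns.
\item If $\vvu$ is a flow, it converges exponentially to
$\vvu^*=\vvb+W\vva^*$, and each $(u_i^*,a_i^*)$ lies in the closure of the graph
of $T$. If $T$ is continuous, $\vvu^*$ is thus a fixed point.
\item For (C)LASSO, $\vva^*$ is optimal if and only if $\vvu$ is fair. Every flow
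is fair.
\item For $T_{\rm hard}$, no change of a single coordinate of $\vva^*$ lowers
$E_0$.
\end{enumerate}
\end{mythm}

The dependence of $S$ on $N$ cannot be subexponential, even without gating and
with a unique solution.

\begin{mythm}\label{thm:lower}
For every $N\ge3$ there are an invertible dictionary and a signal for which an
LCA flow for LASSO, and likewise for CLASSO, starts with $\vva=0$ and has at
least $2^{N-2}-1$ switches.
\end{mythm}

\section{Conclusion}\label{sec:conclusion}

With soft or hard thresholding, an LCA flow consists of boundedly many linear
phases, and the last one carries it exponentially to its limit. Between switches
the output is itself a real exponential polynomial of bounded order. Applying
Theorem~\ref{thm:switches} layer by layer therefore bounds the switches of a stack
of networks in which each input is an affine function of earlier outputs,
although such a stack is not symmetric.

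Symmetry within a layer cannot simply be dropped. If $T(x)=x+x^+$, $\vvb=0$ and
$W$ is rotation of the plane by a right angle, then
$u_1\dot u_2-u_2\dot u_1\ge|\vvu|^2$, so every nonzero flow switches infinitely
often. Nor can the jump of $T_{\rm hard}$ be filled in to give a set-valued map.
With $N=1$ and $u\equiv b=\lambda$, any $a(t)\in[0,\lambda]$ would then be an
output.

The proof of Theorem~\ref{thm:principle} is by contradiction and gives no
explicit value of $S$. Whether $S$ is singly exponential in $N$ is left open. The
theorems bound the number of switches, but not the time of the last one.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem~\ref{thm:principle}}\label{appen:principle}

Given very many breakpoints, one finds a solution $z$ of a single mode whose
distance to $X$ at these times cannot be much improved. An energy argument then
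shows that $X-z$ is close to a fixed vector times $t^qe^{\mu t}$, and this yields
a much better approximation. Lemma~\ref{lemma:center} is a standard selection of
Erd\H{o}s--Szekeres type; compare~\cite{BM}. The rescaled energy is modeled on
Weiss's monotonicity formula~\cite{Weiss}. The use of finitely many growth rates
is in the spirit of the characteristic exponents of~\cite{KMP}. No result of
these papers is needed.

\subsection{Selection of Times and of a Reference Solution}

Suppose the theorem fails for some $n,m,d$. Then there is a sequence of switched
ascents, each with finitely many \emph{marked} breakpoints, whose number tends to
infinity. The index of the sequence is suppressed. Assertions concern all
sufficiently late terms, and $o(1)$ refers to this sequence, uniformly in time.
The letters $c,C$ denote positive constants that depend only on $n,m,d$.

To \emph{thin} is to pass to a subsequence and erase marks so that their number
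still tends to infinity. Let $I$ always be the convex hull of the current marks.
If $I$ is cut into boundedly many intervals, thinning puts $I$ inside one of
them. Only boundedly many thinnings occur, and each preserves what was arranged
before.

\begin{mylemma}\label{lemma:center}
Attach a real number $y_j$ to each mark. After thinning there is a $y_*$ such
that either all $y_j=y_*$, or the numbers $y_j-y_*$ are nonzero and of one sign,
and any two differ by a factor of at least $3$.
\end{mylemma}

\begin{proof}
If the number of distinct values is bounded along a subsequence, the first case
can be arranged. Otherwise let $J_1$ be the convex hull of the values. Given
$J_i$, choose a closed third of it with the most distinct values, and let
$J_{i+1}$ be their hull. Let $y_{(i)}$ be an endpoint of $J_i$ at distance at
least $|J_i|/3$ from that third. The number of possible steps with $|J_i|>0$
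tends to infinity. For $y_*$ in the last interval,
$|J_i|/3\le|y_{(i)}-y_*|\le|J_i|$, while $|J_{i+2}|\le|J_i|/9$. Keep the even $i$
for which $y_{(i)}-y_*$ has the more frequent sign.
\end{proof}

Apply the lemma to the marked times, and translate time so that $y_*=0$. The
hypotheses are invariant under passing to $X(-t)$, $-f_p(-t,x)$ and $-H(-t)$.
Hence the marks may be taken positive. In the variable $s=\log t$ they are then
at least $1$ apart. From now on $I$ is regarded as an interval of $s$, a prime
denotes $d/ds$, and a dot still denotes $d/dt$.

Fix an orthonormal eigenbasis of each $A_p$, with eigenvalues $\kappa_{pl}$. In
this basis the solutions of mode $p$ have coordinates
$Y^0_{pl}(t)+y_le^{\kappa_{pl}t}$, with arbitrary constants $y_l$. Let $y_l(j)$
be the constants of the solution that meets $X$ at the $j$-th mark. Apply
Lemma~\ref{lemma:center} for every $p$ and $l$, and let $Y_p^*$ be the solution
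whose constants are the resulting numbers $y_l^*$. For any real $y$, the
inequality $|y_l(j)-y|<\frac12|y_l(j)-y_l^*|$ holds for at most one $j$. Thin so
that the same $p$ minimizes $|X-Y_p^*|$ at all marks, and let $z$ be this
$Y_p^*$. Then every solution $Y$ of every mode satisfies
\begin{equation}\label{eqn:best}
|X-Y|\ge\tfrac12|X-z|\quad\text{at all but at most $n$ marks.}
\end{equation}
Put $x=X-z$. Since marks are breakpoints, $x$ does not vanish identically near
any mark.

Let $\Delta(s)$ be the distance from $s$ to the ends of $I$. The symbol
$\epsilon$ stands for any function with
\[
|\epsilon(s)|\le o(1)\,e^{-\Delta(s)/8}\quad\text{on } I.
\]
In particular $\int_I|\epsilon|=o(1)$. To \emph{trim} is to erase the first and
last thirds of the marks. This turns a function of size $O(e^{-\Delta/8})$ into
an $\epsilon$.

\begin{mylemma}\label{lemma:separate}
Suppose that $|\omega|\ge1/2$ and $|\omega'|\le2|\omega|$ on $I$. Let $h>0$ be
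Lipschitz with $(\log h)'/\omega\ge1/4$ a.e. After thinning, one of $h$ and $1/h$
is at most $\epsilon e^{-|\omega|/10}$ on $I$.
\end{mylemma}

\begin{proof}
The function $h$ is monotone, so one may assume that $\log h$ has constant sign.
Integrate from the end of $I$ where $|\log h|$ is smaller. For $\Delta(s)\ge1$
this gives
\[
|\log h(s)|\ge\tfrac18(1-e^{-2})|\omega(s)|+\tfrac18(\Delta(s)-1).
\]
Since $(1-e^{-2})/8>1/10$, it remains to trim.
\end{proof}

\subsection{Growth Types}

Let $\Sigma_0$ consist of $0$, the eigenvalues $\kappa_{pl}$, and the
characteristic roots of all the coefficients $h_p,e_p$. Coordinates of solutions
are combinations of $t^ie^{\kappa t}$ with $i\le d$ and $\kappa\in\Sigma_0$. Put
\[
\Sigma=\tfrac12(\Sigma_0+\Sigma_0),\qquad D=(2d+2)\,\#\Sigma,\qquad
\ccU_k=\operatorname{span}\{t^ie^{k\kappa t}:0\le i\le2d+1,\ \kappa\in\Sigma\},
\]
where in this appendix $k\in\{1,2\}$. Apply Lemma~\ref{lemma:separate} with
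$\omega=1$ to $|\kappa-\tilde\kappa|t$, for distinct
$\kappa,\tilde\kappa\in\Sigma$. Either this function or its reciprocal becomes an
$\epsilon$. The first alternative divides $\Sigma$ into classes. Choose a
representative $\mu$ of each class. A \emph{type} is a function $\tau=\mu t+q$,
where $\mu$ is a representative and $q\in\frac12\mathbb Z\cap[0,D]$.

\begin{mylemma}\label{lemma:type}
Let $g\in\ccU_k$. After thinning, either $g\equiv0$, or $g$ has no zero on $I$
and $g'/g=k\tau+\epsilon$ for a type $\tau$, where the derivative of the error is
also an $\epsilon$. If $k=1$ and $\kappa\in\Sigma$ is given, adding a suitable
multiple of $e^{\kappa t}$ to $g$ beforehand ensures that $g\equiv0$ or
$|\tau-\kappa t|\ge1/2$.
\end{mylemma}

\begin{proof}
The part of $\ccU_k$ belonging to the class of $\mu$ is $e^{k\mu t}$ times the
solution space of an equation with constant coefficients. Its order is some
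$D_\mu\le D$, and its roots have modulus at most $\varrho$, where
$\varrho t=\epsilon$. For each integer $0\le q<D_\mu$ take the solution with the
same initial data at $t=0$ as $t^q$. Rescaling time by $\varrho$ shows that it
equals $t^q(1+h(\varrho t))$, where $h(0)=0$ and the first two derivatives of $h$
are bounded by $C$ on $[0,1]$. If $\varrho=0$ it is just $t^q$. So $\ccU_k$ has a
basis of functions $t^qe^{k\mu t}(1+\epsilon)$, and the first two
$s$-derivatives of these errors are again $\epsilon$'s.

Expand $g$ in this basis. The modulus of the ratio of two nonzero monomials in
the expansion, coefficients included, has logarithmic derivative
$\omega=k(\mu-\tilde\mu)t+q-\tilde q$. Apply Lemma~\ref{lemma:separate} to every
pair. One monomial then dominates, and the factors $e^{-|\omega|/10}$ absorb two
differentiations of the ratios. This proves the first claim with
$\tau=\mu t+q/k$. If $\kappa$ is in the class of $\mu$, then $e^{\kappa t}$ has
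coefficient $1$ on the basis element of $\ccU_1$ indexed by $(\mu,0)$. Use it to
cancel that coefficient of $g$. Every other type with integer $q$ is at distance
at least $1/2$ from $\kappa t$.
\end{proof}

The next step locates the growth of $r=|x|$ relative to the types. Call
\emph{centers} the representatives together with two further numbers
$\pm\Lambda$. Here $\Lambda$ is so large that the reciprocal of $t$ times the
distance between any two centers is an $\epsilon$. One more largeness condition
is imposed below. The \emph{walls} are the functions
\begin{align*}
&\mu t+j/32, &&\text{$\mu$ a center,}\quad -32\le j\le32(D+1),\\
&\bigl(\mu+j(\tilde\mu-\mu)/2000\bigr)t,
&&\text{$\mu<\tilde\mu$ adjacent centers,}\quad 0<j<2000,
\end{align*}
with $j$ an integer. There are boundedly many, and they are strictly ordered on
$I$. For $\nu=\mu t+q$ put $\rho_\nu=t^qe^{\mu t}$, so that
$\rho_\nu'/\rho_\nu=\nu$.

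\begin{mylemma}\label{lemma:envelope}
After thinning there are adjacent walls $\nu_-<\nu_+$ and a positive Lipschitz
function $R\ge r$ on $I$ with $\nu_-\le R'/R\le\nu_+$, such that $R=r$ at some
point between any two consecutive marks.
\end{mylemma}

\begin{proof}
Call a point with $r>0$ a left record of a wall $\nu$ if $r/\rho_\nu$ is at least
as large there as at all earlier points of $I$. Define right records with later
points. Call $\nu$ a left (right) wall if it has a left (right) record between any
two consecutive marks. These properties survive thinning.

After erasing every second mark, choose a point with $r>0$ between each two
consecutive marks. Since $r$ is Lipschitz, a large $\Lambda$ makes these finitely
many points left records of the lowest wall and right records of the highest.

Any other wall becomes a left or a right wall after thinning, as follows. Take a
maximum point of $r/\rho_\nu$ on $I$. Pass to the hull of the marks on the side
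with more marks, omitting the nearest one, and repeat while at least three marks
remain. The number of steps tends to infinity. The maxima are positive, and the
chosen points are separated by marks. At least half of the steps keep the same
side, say the left. The points chosen in those steps are left records within
their own convex hull, since each maximizes over an interval containing all the
later choices. Retain one mark between each two of them.

Consequently some left wall $\nu_-$ lies immediately below a right wall $\nu_+$.
Erase every second mark again. Between two consecutive marks there is now a left
record $s_1$ of $\nu_-$ followed by a right record $s_2$ of $\nu_+$. Let $h>0$ be
continuous with $h'/h=\nu_-$ before $s_1$ and $h'/h=\nu_+$ after $s_1$. Then
$r/h$ attains its maximum over $I$ in $[s_1,s_2]$. So a multiple of $h$ majorizes
$r$ and touches it there. Let $R$ be the minimum of these finitely many
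majorants.
\end{proof}

Points where $R=r$ are called \emph{contacts}. With $\nu$ as specified next, put
\[
\rho=\rho_\nu,\qquad \xi=x/\rho,\qquad v=\xi',\qquad B=R/\rho,\qquad\beta=B'/B .
\]
Thus $|\xi|\le B$, with equality at contacts.

\emph{Narrow case: $\nu_\pm$ are walls of the first kind with the same center
$\mu$.} Choose $\nu=\mu t+q$ with $q\in\frac12\mathbb Z$ nearest to their
midpoint. Then $\beta$ lies in a fixed interval
$[j/32,(j+1)/32]\subseteq[-1/4,1/4]$.

\emph{Wide case: otherwise.} The two walls lie between adjacent centers
$\mu<\tilde\mu$. Put $G=(\tilde\mu-\mu)t$, so that $1/G=\epsilon$. If
$\nu_+\le(\mu+\tilde\mu)t/2$, choose $\nu=\nu_-$. Then
\begin{equation}\label{eqn:wide}
0\le\beta\le G/2000,\qquad
\tau-\nu\le-1\ \text{ or }\ \tau-\nu\ge G/3\quad\text{for each type }\tau .
\end{equation}
If not, choose $\nu=\nu_+$. Then \eqref{eqn:wide} holds for $-\beta$ and
$\nu-\tau$.

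In both cases $B$ is monotone. A nonzero $g\in\ccU_k$ of type $\tau$ has the
\emph{normalization} $\hat g=g/\rho^k$ and the \emph{rate} $\omega=\tau-\nu$, and
\begin{equation}\label{eqn:derivs}
\hat g'=(k\omega+\epsilon)\hat g,\qquad
|\hat g''|\le C(1+|\omega|)^2|\hat g| .
\end{equation}
Either $\omega\equiv0$, which can occur only in the narrow case, or
$|\omega|\ge1/2$, $|\omega'|\le2|\omega|$ and $(\omega-\beta)/\omega\ge1/2$.
In the latter event Lemma~\ref{lemma:separate} applies to $|\hat g|/B^k$. After
thinning, $\hat g$ is therefore of one of three kinds:
\begin{center}
\begin{tabular}{ll}
\emph{neutral:} & $\omega\equiv0$ and $|\hat g'|+|\hat g''|\le\epsilon|\hat g|$;\\
\emph{low:} & $\omega\not\equiv0$ and $|\hat g|\le\epsilon e^{-|\omega|/10}B^k$;\\
\emph{high:} & $\omega\not\equiv0$ and $B^k\le\epsilon e^{-|\omega|/10}|\hat g|$.
\end{tabular}
\end{center}

\subsection{Energy Inequalities}

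The function
\[
\ccE=\rho^{-2}\bigl(t(H-\dot z^Tx)-\tfrac12\nu|x|^2\bigr)
\]
is rising. At almost every time with $p(t)=p$, in the eigenbasis of $A_p$,
\begin{equation}\label{eqn:mode}
v_l=\alpha_l\xi_l+g_l,\qquad
\ccE=\sum_l\bigl(\tfrac12\alpha_l\xi_l^2+g_l\xi_l\bigr)+tf_p(t,z)/\rho^2,
\end{equation}
where $\alpha_l=\kappa_{pl}t-\nu$ and $g=t(\nabla_xf_p(t,z)-\dot z)/\rho$. Always
$|\alpha_l'|\le|\alpha_l|+C$. By the choice of $\nu$, each coordinate of each
mode is either
\begin{center}
\begin{tabular}{ll}
\emph{resonant:} & $|\alpha_l|+|\alpha_l'|\le\epsilon$ (narrow case only), or\\
\emph{nonresonant:} & $|\alpha_l|\ge1/2-o(1)$ and $|\alpha_l'|\le\epsilon\alpha_l^2$.
\end{tabular}
\end{center}

By Lemma~\ref{lemma:type}, each mode has a solution $Y_p$ such that every
coordinate $\gamma_l$ of $(Y_p-z)/\rho$ either vanishes identically or has a rate
$\omega_l$ with $|\omega_l-\alpha_l|\ge1/2$. Note that
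$\gamma_l'=\alpha_l\gamma_l+g_l$. For $L\subseteq\{1,\dots,n\}$, define the
\emph{level} $w_{p,L}$ as the expression for $\ccE$ in \eqref{eqn:mode}, with
$\xi_l$ replaced by $\gamma_l$ for $l\in L$ and by $0$ otherwise. If $y$ is the
projection of $Y_p-z$ on the coordinates in $L$, then
\[
\rho^2w_{p,L}=t\bigl(f_p(t,z+y)-\dot z^Ty\bigr)-\tfrac12\nu|y|^2\in\ccU_2 .
\]
Thin so that all nonzero $\gamma_l$, in all modes, and all nonzero differences
$\delta$ of levels are neutral, low or high. In particular, distinct levels are
strictly ordered on $I$.

Errors will be measured by a function $\ell$. In the wide case put
\begin{equation}\label{eqn:ell}
\ell=C_0\sum_{\gamma\text{ low}}(1+|\omega_\gamma|)^4\gamma^2
+C_0\sum_{\delta\text{ low}}(1+|\omega_\delta|)|\delta|,
\end{equation}
where $\omega_\gamma,\omega_\delta$ are the rates and $C_0$ is a large constant.
In the narrow case put $\ell=\eta_0e^{-\theta\Delta}B^2$, with $\Delta$ frozen at
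its present meaning. Here $\theta=3/32$ if the interval containing $\beta$ has
$0$ as an endpoint, and $\theta=1/32$ otherwise. The number $\eta_0=o(1)$ is
chosen so that $\ell$ dominates the right side of \eqref{eqn:ell} and the
finitely many errors $\epsilon B^2$ in the next proof. In both cases
$\ell=o(1)B^2$.

\begin{mylemma}\label{lemma:energy}
After thinning there is a level $w_*$ such that the rising function $Z=\ccE-w_*$
satisfies, almost everywhere,
\begin{equation}\label{eqn:Z}
Z'\ge0.8|v|^2-C\ell,\qquad |Z|\le1.1|v|^2+C\ell,\qquad |Z|\le CB|v|+C\ell .
\end{equation}
Under \eqref{eqn:wide}, at almost every time one of the following also holds:
\begin{equation}\label{eqn:alt}
Z\le2|v|^2/G+C\ell;\qquad |v|\ge c|\gamma|\ \text{for a high }\gamma;\qquad
|v|\ge c|\delta|/B\ \text{for a high }\delta .
\end{equation}
\end{mylemma}

\begin{proof}
Fix a large constant $K$. At a time with mode $p$, call the coordinate $l$
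\emph{far} if $\gamma_l$ is high, or is neutral with $|\gamma_l|\ge KB$. Call it
\emph{near} otherwise. Let $L$ be the set of near coordinates, and call
$w=w_{p,L}$ the current level. Then $Q=\ccE-w$ equals $\sum_lQ_l$, where
\[
Q_l=\tfrac12\alpha_l\xi_l^2+g_l\xi_l\quad\text{(far)},\qquad
Q_l=\tfrac12\alpha_ly_l^2+\gamma_l'y_l,\quad y_l=\xi_l-\gamma_l\quad\text{(near)}.
\]
Derivatives are taken with $p$ and $L$ held fixed. Two almost everywhere
differentiable functions have equal derivatives almost everywhere on the set
where they agree. Hence $Q'=\sum_lQ_l'$ a.e. The index $l$ is dropped in the next
two paragraphs.

\emph{Far coordinates.} Here $|\gamma|\ge K(1+|\omega|)B$ and
$g=(\omega-\alpha+\epsilon)\gamma$. Also $|\omega-\alpha|\ge1/2$ and
$|(\omega-\alpha)'|\le C|\omega-\alpha|$. With constants independent of $K$, it
follows that
\[
|g|\ge c|\gamma|,\qquad |g|\ge cK(1+|\alpha|+|\omega|)B,\qquad
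|g'|\le C(1+|\omega|)|g| .
\]
Thus $v=g(1+O(1/K))$ and
$Q'=v^2+\frac12\alpha'\xi^2+g'\xi=v^2(1+O(1/K))$. For large $K$,
\begin{equation}\label{eqn:far}
Q'\ge0.9v^2,\qquad |Q|\le\min(v^2,2B|v|),\qquad |v|\ge\max(B,c|\gamma|).
\end{equation}

\emph{Near coordinates.} Here $|y|\le CB$, and
$\zeta=|\gamma'|+|\gamma''|\le\epsilon B$. Since $y'=\alpha y$ and
$v=\alpha y+\gamma'$,
\[
Q=\tfrac12y(v+\gamma'),\qquad Q'=v^2-\gamma'v+\tfrac12\alpha'y^2+\gamma''y .
\]
For a resonant coordinate, $v^2$, $|Q|$ and $|Q'|$ are all at most
$\epsilon B^2$. For a nonresonant one,
\begin{equation}\label{eqn:near}
y=(v-\gamma')/\alpha,\qquad Q=(v^2-\gamma'^2)/(2\alpha).
\end{equation}
This gives $Q'\ge0.9v^2-C\zeta^2$ and $|Q|\le\min(1.1v^2,CB|v|)+C\zeta^2$.

Sum over the coordinates. By \eqref{eqn:derivs} and the choice of $\ell$,
\begin{equation}\label{eqn:Q}
Q'\ge0.9|v|^2-\ell,\qquad |Q|\le1.1|v|^2+\ell,\qquad |Q|\le CB|v|+\ell .
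\end{equation}

\emph{Choice of one level.} A difference of levels satisfies
$|\delta'|\le\ell+o(1)\delta^2/B^2$. This is immediate if $\delta$ is low or
high. If it is neutral, use $2|\delta|\le B^2+\delta^2/B^2$. The last inequality
of \eqref{eqn:Q} now shows that
\begin{equation}\label{eqn:shift}
|\delta|\le C(|Q|+\ell)\quad\Longrightarrow\quad|\delta'|\le2\ell+o(1)|v|^2 .
\end{equation}

After thinning, each gap $\delta>0$ between adjacent levels can be declared
\emph{small}, with $\delta\le100\ell$ on $I$, or \emph{large}, with
$\delta\ge100\ell$ on $I$. Low gaps are declared small and high gaps large. For a
neutral gap, $(\log(\delta/\ell))'=\epsilon\pm\theta-2\beta$, where the sign
depends on the half of the interval on which $\ell$ was defined. By the choice of
$\theta$, the ratio is monotone on each half, so thinning gives one of the two
alternatives.

Let $\bar w$ be the midpoint of a large gap $\delta$. When
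$|\ccE-\bar w|\le\delta/4$, one has $|Q|\ge\delta/4$, and both ends of the gap are
within $4|Q|$ of the current level. At almost every such time, \eqref{eqn:Q} and
\eqref{eqn:shift} give
\[
(\ccE-\bar w)'\ge0.8|v|^2-3\ell\ge\tfrac{0.8}{1.1}(0.24\,\delta)-0.03\,\delta>0 .
\]
Truncate $\ccE-\bar w$ at $\pm\frac14\min_I\delta$. The result is rising with a
non-negative derivative, hence nondecreasing. After thinning, $\ccE$ therefore
stays on one side of each such midpoint.

The large gaps split the levels into groups of diameter at most $C\ell$. One
fixed group now contains, at all times, a level nearest to $\ccE$. Take $w_*$ in
this group. Then $|Z|\le|Q|+C\ell$ and $|w-w_*|\le2|Q|+C\ell$. So \eqref{eqn:Z}
follows from \eqref{eqn:Q} and \eqref{eqn:shift}.

Finally assume \eqref{eqn:wide}. A far coordinate gives the second alternative of
\eqref{eqn:alt}. If the current level is outside the chosen group, then
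$|Q|\ge\delta/2$ for a high gap $\delta$, which gives the third. Otherwise
$Z\le Q+C\ell$, and all coordinates are near and nonresonant. Every positive
$\alpha_l$ is at least $G/4$, so \eqref{eqn:near} gives the first alternative.
\end{proof}

An elementary comparison is used in both remaining steps. Let $y$ be rising on
$[s_1,s_2]$ with $y'\ge c(|y|+y^2)-h$ a.e., where $0\le h\le1$. Then
\begin{equation}\label{eqn:riccati}
y(s)\ge-Ce^{-c(s-s_1)}-\int_{s_1}^se^{-c(s-\sigma)}h(\sigma)\,d\sigma
\qquad(s\ge s_1+1).
\end{equation}
Indeed, $y'\ge cy^2$ wherever $y<-1/c$, so $\min(y,-1/c)$ is nondecreasing. If
$y(s_1+1)<-1/c$, the positive function $-1/y$ would increase by at least $c$ on
$[s_1,s_1+1]$ and end below $c$. Hence $y(s_1+1)\ge-1/c$, and integrating
$(e^{cs}y)'\ge-e^{cs}h$ gives \eqref{eqn:riccati}. Applied to $-y(-s)$, the same
estimate bounds $y$ from above in terms of the distance to $s_2$.

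\subsection{The Wide Case Is Impossible}

Assume \eqref{eqn:wide}. The other wide case follows by reversing $s$ and the
signs of $Z$, of the $\alpha_l$ and of the rates, including in \eqref{eqn:alt}.
The argument uses only that $G\to\infty$ and that $G$ changes by a factor of at
most $3$ over a unit interval, and these facts are unaffected by the reversal.

Choose a contact $s_*$ with $\Delta(s_*)\to\infty$. All estimates are homogeneous,
so $\rho$ may be multiplied by a constant to make $B(s_*)=1$. Put
$J=[s_*,s_*+1]$, $G_*=G(s_*)$ and $\bar B=B(s_*+1)$. Then
\[
1\le B\le\bar B\ \text{ on }J,\qquad\log\bar B^2\le0.003\,G_* .
\]
There is an $M\to\infty$, which may be taken at most $G_*$, such that
\begin{equation}\label{eqn:window}
\ell=o(1),\qquad\text{and}\qquad Z\le2|v|^2/G+o(1)\ \text{ or }\ |v|\ge M\bar B,
\qquad\text{a.e. on }J .
\end{equation}
To see this, consider the low and high functions in \eqref{eqn:ell} and
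\eqref{eqn:alt}. One with a negative rate decreases in modulus, and its rate
changes by a bounded factor on $J$. Estimate it at $s_*$ if it is low, and at
$s_*+1$ if it is high. One with a positive rate has $\omega\ge G_*/9$ on $J$, so
$\bar B^2\le e^{\omega/20}$. This factor is absorbed by the $e^{-\omega/10}$ in
the definitions of low and high. Thus every term of $\ell$ is $o(1)$, and every
high function satisfies $|\hat g|/\bar B^k\to\infty$ uniformly on $J$. This
proves \eqref{eqn:window}.

Suppose that $Z(s_*)\ge\eta$ along a subsequence, for a fixed $\eta>0$. By
\eqref{eqn:Z}, $Z'\ge|v|^2/2$ a.e. on the part of $J$ where $Z\ge\eta/2$. Hence
$Z$ is nondecreasing and at least $\eta$ on $J$. By \eqref{eqn:window} and
\eqref{eqn:Z},
\[
Z'\ge\tfrac12\min(G_*Z/12,\ M^2\bar B^2),\qquad Z'\ge cZ^2/\bar B^2 .
\]
Use the first bound while $Z\le M\bar B^2$ and the second afterwards. The length
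of $J$ then satisfies
\[
1\le\frac{24}{G_*}\log\frac{M\bar B^2}{\eta}+\frac CM\le0.072+o(1),
\]
which is absurd. Therefore $Z(s_*)\le o(1)$.

Before $s_*$ one has $B\le1$ and $\ell=o(1)$, so $Z'\ge c(|Z|+Z^2)-o(1)$. By
\eqref{eqn:riccati}, $Z(s_*-1)\ge-o(1)$. Integrating the first inequality of
\eqref{eqn:Z} gives $\int_{s_*-1}^{s_*}|v|^2=o(1)$. Since $|\xi(s_*)|=1$, both
$|\xi|$ and $B$ equal $1-o(1)$ on this interval. Choose a time in it at which
\eqref{eqn:mode} holds and $v=o(1)$. By \eqref{eqn:far} all coordinates are near,
so each $\gamma_l$ is zero or low. Now \eqref{eqn:near} gives $\xi=o(1)$, a
contradiction.

\subsection{The Narrow Case Is Impossible}

Put $y=Z/B^2$. Since $|\beta|\le1/4$, the inequalities \eqref{eqn:Z} give
\[
y'\ge\tfrac14|v|^2/B^2-h\qquad\text{and}\qquad y'\ge c(|y|+y^2)-h,
\]
where $h=C\ell/B^2\le o(1)e^{-\Delta/32}$. By \eqref{eqn:riccati} and its mirror
image, $|y|\le Ce^{-c\Delta}$ where $\Delta\ge1$, with a smaller $c$. Hence
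$\int_s^{s+1}|v|^2/B^2\le Ce^{-c\Delta(s)}$ where $\Delta(s)\ge2$. Apply the
Cauchy--Schwarz inequality, trim, and sum over unit intervals. The result is
\begin{equation}\label{eqn:length}
\int_I|\xi'|/B=o(1).
\end{equation}

Let $J$ be the interval from a contact between the first two marks to a contact
between the last two. Normalize $\rho$ so that $\max_JB=1$. As $B$ is monotone,
this maximum is attained at an end of $J$, where $|\xi|=B$. By
\eqref{eqn:length} there is a unit vector $\xi^0$ such that
\[
\xi=\xi^0+o(1),\qquad B=1-o(1)\qquad\text{on }J .
\]
Choose $s_0\in J$ at which $v=o(1)$ and \eqref{eqn:mode} holds, say with mode $p$.
By \eqref{eqn:far} all coordinates are near at $s_0$. Each $\gamma_l$ is thus
zero, low, or neutral with $|\gamma_l(s_0)|\le K$. In every case
$\gamma_l=\gamma_l(s_0)+o(1)$ on $J$, because $\int_I|\epsilon|=o(1)$.

For nonresonant $l$ put $\tilde\gamma_l=\gamma_l$. By \eqref{eqn:near},
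$\gamma_l(s_0)=\xi_l(s_0)+o(1)$. For resonant $l$ put
\[
\tilde\gamma_l(s)=\gamma_l(s)+\bigl(\xi_l(s_0)-\gamma_l(s_0)\bigr)
\exp\int_{s_0}^s\alpha_l ,
\]
where the exponential is $1+o(1)$ on $J$. Then $\tilde\gamma=\xi^0+o(1)$ on $J$,
and $\tilde\gamma_l'=\alpha_l\tilde\gamma_l+g_l$ for all $l$. Hence
$Y=z+\rho\tilde\gamma$ is a solution of mode $p$, and
\[
X\ne z,\qquad |X-Y|=o(1)\,|X-z|\qquad\text{on }J .
\]
Since $J$ contains more than $n$ marks, this contradicts \eqref{eqn:best}.
Theorem~\ref{thm:principle} is proved.\qed

\section{Proof of Theorem~\ref{thm:existence}}\label{appen:existence}

The right side of \eqref{eqn:net} grows at most linearly, so a flow on a bounded
interval has a limit at its end. It is therefore enough to construct a flow for a
short time from any $\vvu^0$, since a maximal flow is then global. The active set
is chosen through Laplace transforms, a device from the theory of complementarity
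systems~\cite{HSW}.

Let $A=\{i:|u_i^0|>\lambda\}$ and $J=\{i:|u_i^0|=\lambda\}$. After changing signs
of columns and coordinates, assume $u_i^0=\lambda$ on $J$. For
$A\subseteq\Gamma\subseteq A\cup J$ let $P_\Gamma$ be the coordinate projection.
Let $\vvu^\Gamma$ solve $\dot\vvu=\vvb-\vvu+WP_\Gamma\vvu$ from $\vvu^0$. For
large $\sigma$, the vector
$\vvy=\sigma\int_0^\infty e^{-\sigma t}\vvu^\Gamma(t)\,dt$ is the unique solution
of
\begin{equation}\label{eqn:laplace}
(\sigma+1)\vvy=\sigma\vvu^0+\vvb+WP_\Gamma\vvy .
\end{equation}

For large $\sigma$, minimize the coercive lower semicontinuous function
\[
\tfrac12(\sigma+1)\bigl(|\vva|^2+\lambda^2\#\{i\in J:a_i\ne0\}\bigr)
-\tfrac12\vva^TW\vva-(\sigma\vvu^0+\vvb)^T\vva
\]
over vectors supported in $A\cup J$. Take a minimizer with the fewest nonzero
entries in $J$, and put $\vvy=(\sigma\vvu^0+\vvb+W\vva)/(\sigma+1)$. The diagonal
of $W$ is zero. Minimality in each coordinate therefore gives $a_i=y_i$ on $A$.
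On $J$ it gives $a_i=T_{\rm hard}(y_i)$, with ties settled by the choice of
minimizer. So $\vvy$ solves \eqref{eqn:laplace} with
$\Gamma=A\cup\{i\in J:|y_i|>\lambda\}$.

One $\Gamma$ occurs for a sequence $\sigma\to\infty$, along which
$\vvy\to\vvu^0$. For $i\in J$, the sign of $y_i-\lambda$ for large $\sigma$ equals
the sign of $u_i^\Gamma(t)-\lambda$ for small $t>0$. Indeed, both are given by the
first nonzero Taylor coefficient of $u_i^\Gamma-\lambda$, and both vanish if there
is none. Hence the output of $\vvu^\Gamma(t)$ is $P_\Gamma\vvu^\Gamma(t)$ for
small $t>0$, and $\vvu^\Gamma$ is a flow there.\qed

\section{Proofs for Section~\ref{sec:convergence}}\label{appen:convergence}

\begin{proof}[Proof of Lemma~\ref{lemma:ascent}]
Let $p$ index the $k^N$ products of pieces. Let $d_i\ge0$ be the slopes on such a
product, with $d_i=0$ on flat pieces. There $H$ is a polynomial of degree at most
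two in the $u_i$ with $d_i>0$, and it does not depend on the other coordinates.
By the symmetry of $W$,
\[
\partial H/\partial u_i=d_i(\vvb-\vvu+W\vva)_i .
\]
So $H=f_p(t,X)$ for a function $f_p$ as in Definition~\ref{def:ascent}, whose
coefficients are combinations of $1,b_1,\dots,b_N$. Almost everywhere,
\[
\partial f_p/\partial X_i=\sqrt{d_i}\,(\vvb-\vvu+W\vva)_i
=\sqrt{d_i}\,\dot u_i=\dot X_i .
\]
The equation of node $i$ is used here only when $d_i>0$.

If $T$ is continuous, then $H$ is locally Lipschitz in time, which settles gated
flows. For a flow with a general $T$, let a subscript $\delta$ denote the average
over $[t,t+\delta]$. Then
$\dot\vvu_\delta=\vvb_\delta-\vvu_\delta+W\vva_\delta$, and so
\[
\frac{d}{dt}\Bigl(\tfrac12\vva_\delta^TW\vva_\delta
+(\vvb_\delta-\vvu_\delta)^T\vva_\delta\Bigr)
+(\dot\vvu_\delta-\dot\vvb_\delta)^T\vva_\delta
=\dot\vva_\delta^T\dot\vvu_\delta .
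\]
The right side is
$\delta^{-2}(\vva(t+\delta)-\vva(t))^T(\vvu(t+\delta)-\vvu(t))$, which is
non-negative because $T$ is nondecreasing. As $\delta\to0$, the averages of
$\vva,\vvu,\dot\vvu,\vvb,\dot\vvb$ converge almost everywhere and are locally
bounded. Also $\dot\vvu^T\vva=\frac d{dt}\sum_i\Theta(u_i)$ a.e. Hence
$\dot H\ge\dot\vvb^T\vva$ as distributions, and $H$ agrees almost everywhere with
a rising function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switches}]
By Lemma~\ref{lemma:ascent} and Theorem~\ref{thm:principle}, $X$ has boundedly
many breakpoints. On an interval without breakpoints $X$ is analytic, so it
solves a single mode throughout. Each $X_i$ is there a real exponential
polynomial of order bounded in terms of $N$ and $d$. It is either constant or
takes each value boundedly often.

Since flat pieces are closed, each level set of $\chi$ lies in one piece. The
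images of the pieces under $\chi$ are thus disjoint intervals, separated by at
most $k-1$ points. The piece containing $u_i$ can change only when a nonconstant
$X_i$ meets one of these points. This happens boundedly often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Proof of (1): For LCA,
\[
\tfrac12|\vvs|^2-H=\tfrac12|\vvs-\Phi\vva|^2
+\sum_i\bigl(u_ia_i-\Theta(u_i)-\tfrac12a_i^2\bigr).
\]
Convexity of $\Theta$ and $|T(x)|\le|x|$ give
$u_ia_i-\Theta(u_i)\ge a_i^2-\Theta(a_i)\ge\frac12a_i^2$. So $H$ is bounded above.
After the last switch, $\dot X=\nabla f_p(X)$ for one $p$, and
$\dot H=|\dot X|^2$. Thus $\dot X$ is square integrable and solves
$\ddot X=A_p\dot X$. It can involve only negative eigenvalues of $A_p$. Since
$\vva$ is an affine function of $X$ in this mode, the expansion follows. For the
three named thresholds the positive slopes equal $1$, and $-A_p$ is the Gram
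matrix of the active columns, padded with zeros.

Proof of (2): Insert the expansion into $\dot\vvu+\vvu=\vvb+W\vva$ and integrate.
The pairs $(u_i(t),a_i(t))$ lie on the graph of $T$, so their limits lie in its
closure.

Proof of (3): Put $r_i=\vvphi_i^T(\vvs-\Phi\vva^*)$. A finally active node has a
constant sign $\varsigma_i$, and
$\dot a_i=\vvphi_i^T(\vvs-\Phi\vva)-\lambda\varsigma_i$ tends to $0$. So
$r_i=\lambda\varsigma_i$ and $\varsigma_ia_i^*\ge0$, which gives \eqref{eqn:KKT}
for this node even if $a_i^*=0$. For a finally inactive node, \eqref{eqn:KKT}
reads $T(r_i)=0$, and this is what fairness requires. Along a flow such a node
has $u_i\to r_i$, so $T(r_i)=0$ by continuity.

Proof of (4): With the other coordinates fixed at those of $\vva^*$, the function
$E_0$ is $\frac12(a_i-u_i^*)^2+\frac12\lambda^2\mathbf 1_{\{a_i\ne0\}}$ plus a
constant. By (2), either $a_i^*=u_i^*$ and $|u_i^*|\ge\lambda$, or $a_i^*=0$ and
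$|u_i^*|\le\lambda$. In both cases $a_i^*$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction combines two known ideas: iterating the tent map with
rectifiers~\cite{Telgarsky}, and simulating one-way connections by symmetric
weights of very different sizes~\cite{SimaOrponen}. An exponential lower bound
for the LASSO regularization path is in~\cite{MairalYu}.

Let $\lambda=1$ and $n=N-2$. Label the nodes $+,-,1,\dots,n$. For small
$\gamma,\varepsilon>0$ let $W$ be symmetric with zero diagonal and
\[
W_{+-}=1-\gamma,\qquad W_{i\pm}=\tfrac14(2\varepsilon)^i,\qquad
W_{ij}=-2(2\varepsilon)^{i-j}\quad(1\le j<i).
\]
Put $b_\pm=1+\gamma$ and $b_i=1-\varepsilon^i/2$. For fixed $\gamma$ and small
$\varepsilon$, the matrix $I-W$ is positive definite with unit diagonal. So these
data come from an invertible dictionary and a signal. Use $T_\lambda$, and start
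with all components of $\vvu$ equal to $1$. Write $u_+=u_-=1+h$ and
$u_i=1+\varepsilon^iy_i$. As $\varepsilon\to0$, the functions $h,y_i$ converge on
bounded intervals to the solution of
\[
h=1-e^{-\gamma t},\qquad
\dot y_i+y_i=2^{i-1}h-\tfrac12-\sum_{j<i}2^{i-j+1}y_j^+,\qquad y_i(0)=0,
\]
because the omitted couplings are $O(\varepsilon^2)$.

The iterates of the tent map $\Psi(x)=2x-4(x-\frac12)^+$ satisfy
\[
\Psi^{i-1}(x)=2^{i-1}x-\sum_{j<i}2^{i-j+1}\bigl(\Psi^{j-1}(x)-\tfrac12\bigr)^+ .
\]
In the limit system, $y_i$ is the convolution of its input with $e^{-t}$, and it
is bounded independently of $\gamma$. Induction on $i$ and dominated convergence
give, for each $\sigma>0$,
\[
y_i(\sigma/\gamma)\longrightarrow\Psi^{i-1}(1-e^{-\sigma})-\tfrac12
\qquad(\gamma\to0).
\]
At the midpoints $x$ of the $2^n$ dyadic intervals of length $2^{-n}$ in $[0,1]$,
the vectors $(\Psi^{i-1}(x)-\frac12)_{i\le n}$ have no zero entry and have
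pairwise different sign patterns. Choose $\gamma$ small and then $\varepsilon$
small. The flow then visits $2^n$ different active sets in a bounded time
interval. It stays above $-1$ on that interval, so it is also a flow for
$T_{\pm\lambda}$ there.
\end{proof}

\end{document}
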